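# Aggregate-then-Rescale: Any Informative Model Turns a Human Ranking into Optimal Scores without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Human-centered assessment often starts from a consensus ranking, which has no scale, and model scores, whose scale cannot be trusted. Existing guarantees for combining them require a correct ranking, unbiased measurements, or known noise levels. We show that none of these is needed. We assume that the true scores are bounded, that the consensus carries Thurstone's Gaussian noise, and that the model is not independent of the truth. The model's errors are otherwise arbitrary. We prove three results. (1) The way two groups of items interleave in the ranking determines the latent cardinal scale, with an explicit stability bound. (2) A tuning-free estimator that uses only ranks attains the risk of an oracle that sees the cardinal consensus scores and knows the joint distribution of true and model scores. Its excess risk on $n$ items is at most $(\log n)^{-1+o(1)}$, and it beats every order-preserving calibration by a constant margin. (3) Every estimator has worst-case excess risk of order at least $(\log n)^{-2}$, so the minimax rate is polylogarithmic. The main proof runs Brownian motion on a complex curve that links two candidate scales.

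## 1 Introduction

Many decisions need scores for a quantity that is never measured. Consider two examples. (1) An examination board wants to know how much better one essay is than another, but its markers only compare essays, and its automatic grader was trained on a proxy. (2) A city wants to budget for road repairs, but inspectors only say which street is worse, and an image model reports a damage index in arbitrary units. In neither case are there labels that would reveal how accurate each source is.

Xie et al. [1] proposed Aggregate-then-Calibrate (AtC) for such tasks. It aggregates comparisons into a ranking and projects the model's scores onto the vectors that respect that ranking. Their optimality guarantee shows an improvement over the model on the event that the ranking is exactly the true one. This event is rare when there are many items: in their reading-level experiment, Kendall's $\tau$ between consensus and truth is below $0.4$. Other methods tolerate imperfect side information, but they rely on unbiased cardinal measurements [3, 4, 5]. The question behind AtC therefore remains: *can the best combination of a noisy ranking and an arbitrarily biased model be learned from these two sources alone?*

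The answer is yes. Our key **insight** is that the scale need not come from the model. The model only has to split the items into groups whose true scores are distributed differently. The interleaving of these groups in the ranking then determines the scale, although nothing is assumed about the shape of either distribution.

Our contributions are as follows.

- **Conceptual:** We propose Aggregate-then-Rescale (AtR). It recovers the latent scale from the ranking and then computes posterior means on that scale. It uses no labels, noise levels or tuning parameters.
- **Theoretical:** Theorem 1 shows that the scale is rigid. Theorem 2 bounds the excess risk of AtR for every fixed vector of true scores and every informative model. Corollary 3 gives Bayes optimality and a strict improvement over both sources and over AtC. Theorem 4 shows that a logarithmic rate is unavoidable.
- **Technical:** We prove a Liouville-type estimate for a multivalued analytic function that satisfies its defining equations only approximately, without locating its branch points.

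Our upper and lower bounds have exponents $1$ and $2$. We do not determine the exact exponent.

## 2 Aggregate-then-Rescale Framework

### 2.1 Overview

There are $n$ items with fixed, unknown true scores $\mathbf s\in\mathbb R^n$. As in [1], there are two sources of information.

- **Human judgments.** The latent consensus scores are $x_i=s_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d. centered Gaussians. Let $\tilde\pi$ be their ranking. We observe only an estimate $\hat\pi$ of $\tilde\pi$.
- **Model assessments.** The model reports an arbitrary fixed vector $\mathbf y\in\mathbb R^n$. We use it only to form at most $\sqrt n$ *cells* $I_1,\dots,I_k$ that partition the items. By default we sort by $y_i$, break ties by index, and cut the list into $\lfloor\sqrt n\rfloor$ nearly equal cells.

Ranks cannot reveal an origin or a unit. We therefore set $\sum_i s_i=0$ and $\operatorname{Var}\epsilon_i=1$. This is only a convention: the signal-to-noise ratio is now the spread of $\mathbf s$, which is unknown.

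For a set $I$ of items, let $p_I=|I|/n$, and let $\nu_I$ be the empirical distribution of $(s_i)_{i\in I}$. Write $p_j,\nu_j$ for cell $j$, $\nu$ for the set of all items, and $c(i)$ for the cell of item $i$. Our benchmark is
$$\mathcal R^*=\min_f\frac1n\sum_{i=1}^n\mathbb E\big(f(c(i),x_i)-s_i\big)^2 ,$$
where $f$ ranges over all measurable functions. This oracle sees the cardinal values $x_i$ and chooses its rule knowing $\mathbf s$.

### 2.2 Stage-1: Judgment Aggregation

Any aggregation method may be used, including that of Jin et al. [6]. We need only that the fraction of pairs on which $\hat\pi$ and $\tilde\pi$ disagree is polynomially small (Assumption 3). The ranking $\tilde\pi$ itself may disagree with the truth on a constant fraction of pairs. Appendix D shows that win rates meet this requirement with $n^\beta$ comparisons per item, for any $\beta>0$, even if each annotator distorts the scale nonlinearly.

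### 2.3 Stage-2: Scale Recovery and Posterior Scoring

**Preliminary: Gaussian mixtures.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathcal P_M$ be the set of probability measures on $[-M,M]$. For $\mu\in\mathcal P_M$, put
$$F_\mu(x)=\int\Phi(x-t)\,\mu(dt),\qquad L_\mu(x)=\int e^{xt-t^2/2}\,\mu(dt),\qquad T_\mu=L_\mu'/L_\mu .$$
Then $F_\mu'=\varphi L_\mu$, and $T_\mu(x)$ is the posterior mean under the prior $\mu$. The benchmark $\mathcal R^*$ is attained by $f(j,x)=T_{\nu_j}(x)$.

We call $F_{\mu_1}\circ F_{\mu_0}^{-1}$ the *ROC curve* of $(\mu_0,\mu_1)$. For $(\nu,\nu_j)$, its value at $u$ approximates the share of cell $j$ that lies in the bottom fraction $u$ of the ranking. It can therefore be estimated from ranks.

**Algorithm 1 (Rescaling).** The input is $\hat\pi$ and the cells. Let $\lambda_n=\log n/\log\log n$.

1. Let $u_i$ be the position of item $i$ in $\hat\pi$, counted from the bottom, divided by $n+1$. Let $\hat C_j$ be the empirical distribution function of $(u_i)_{i\in I_j}$.
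2. For measures $\mu_1,\dots,\mu_k$ with $\bar\mu=\sum_jp_j\mu_j$, define
$$D(\mu_1,\dots,\mu_k)=\sum_jp_j\int_0^1\big|\hat C_j-F_{\mu_j}\circ F_{\bar\mu}^{-1}\big|\,du .$$
3. Minimize $D+me^{-\lambda_n}$ over integers $m\ge1$ and $\mu_j\in\mathcal P_m$ such that $\bar\mu$ has mean zero. Call the minimizer $(\hat m,\hat\mu_1,\dots,\hat\mu_k)$, and let $\hat\mu=\sum_jp_j\hat\mu_j$.
4. Return $\hat s_i=T_{\hat\mu_{c(i)}}\big(F_{\hat\mu}^{-1}(u_i)\big)$.

Since $D\le1$, only $m\le1+e^{\lambda_n}$ matters, and a minimizer exists by compactness. We make no claim about computational efficiency.

## 3 Main Theoretical Results

Let $d_W$ denote the Wasserstein-1 distance, and let $\mathrm{Inv}$ count discordant pairs. The algorithm does not know the constants $M,\delta,\gamma$ below.

**Assumption 1 (Bounded Scores).** $|s_i|\le M$ for all $i$, where $M$ is an integer.

**Assumption 2 (Informative Model).** Some union $I$ of cells satisfies $p_I\,d_W(\nu_I,\nu)\ge\delta>0$.

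**Assumption 3 (Approximate Aggregation).** $\mathbb E\,\mathrm{Inv}(\hat\pi,\tilde\pi)\le n^{2-\gamma}$, where $\gamma>0$.

Assumption 2 holds, for example, if the model's top half has mean true score at least $2\delta$. It also allows models that are anticorrelated with the truth or not monotone in it.

### 3.1 Rigidity Guarantee

An ROC curve is unchanged when both distributions undergo the same increasing transformation. Our first result says that, among bounded Gaussian mixtures, the only such transformations are translations.

**Theorem 1 (Rigidity Guarantee).** *Let $\mu_0,\mu_1,\tilde\mu_0,\tilde\mu_1\in\mathcal P_M$ satisfy $d_W(\mu_0,\mu_1)\ge\delta$ and*
$$\int_0^1\big|F_{\mu_1}\circ F_{\mu_0}^{-1}-F_{\tilde\mu_1}\circ F_{\tilde\mu_0}^{-1}\big|\,du\le e^{-\lambda}.$$
*Let $h=F_{\tilde\mu_0}^{-1}\circ F_{\mu_0}$. For every $\alpha\in(0,1/2)$ and every $\lambda\ge\lambda_0(M,\delta,\alpha)$,*
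$$|h'(x)-1|+|h''(x)|\le\lambda^{-\alpha}\qquad\text{whenever } |x|\le(\log\lambda)^{2/3}.$$
*In particular, the ROC curve of two distinct compactly supported measures determines both of them, among compactly supported measures, up to a common translation.*

**Proof Sketch.** The graph of $h$ lies on the complex curve $F_{\mu_0}(z)=F_{\tilde\mu_0}(w)$. Equating second derivatives of the ROC curves expresses $e^{(w^2-z^2)/2}$ as a ratio of functions of exponential type. An area estimate shows that this approximate identity persists along most Brownian paths on the curve, up to radius $R\approx\sqrt\lambda$. There $w^2-z^2$ has order $R$ rather than $R^2$. After excluding the branch $w\approx-z$, we find that $w-z$ stays bounded, which forces its derivative to be at most about $1/R$. The full proof is in Appendix A.

### 3.2 Optimality Guarantee under Arbitrary Model Error

**Theorem 2 (Optimality Guarantee).** *Under Assumptions 1–3, for every $\eta\in(0,1)$ and $n\ge16$,*
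$$\frac1n\,\mathbb E\|\hat{\mathbf s}-\mathbf s\|_2^2\;\le\;\mathcal R^*+\frac{C(M,\delta,\gamma,\eta)}{(\log n)^{1-\eta}} .$$

**Proof Sketch.** The fitted and true ROC curves are close, so by Theorem 1 the fitted scale is nearly the true one. Tweedie's formula transfers this to the posterior means. The oracle's residuals are nearly orthogonal to the remaining error, which therefore enters the risk quadratically. The full proof is in Appendix B.

**Corollary 3 (Complementarity).** *Under Assumptions 1–3, the following hold.*

*(a) For large $n$, every estimator whose output is ordered as $\hat\pi$ has risk at least $\mathcal R^*+c(M,\delta)$, where $c(M,\delta)>0$. This includes AtC and every increasing rescaling of it.*

*(b) $\mathcal R^*\le v/(1+v)$, where $v=\sum_jp_j\operatorname{Var}(\nu_j)$ is the error of the best cellwise recalibration of the model.*

*(c) Suppose instead that $(s_i,y_i)$ are i.i.d. copies of any pair $(S,Y)$ in which $S$ is bounded, centered and not independent of $Y$. With the default cells and Assumption 3,*
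$$\limsup_n \tfrac1n\,\mathbb E\|\hat{\mathbf s}-\mathbf s\|_2^2\le\mathbb E\operatorname{Var}(S\mid S+\epsilon,\,Y).$$

**Remark.** The bound in (c) is the Bayes risk of an observer who knows the joint law and sees both cardinal scores. Thus, to first order, nothing is lost by having only two rankings and no labels. By (a), attaining this risk requires overruling the consensus order.

### 3.3 Minimax Lower Bound

**Theorem 4.** *Let $M\ge3$, $\delta\le1/4$ and $\hat\pi=\tilde\pi$. For large even $n$ and any estimator based on the ranking and the cells, there is an instance with two cells that satisfies Assumptions 1–2 and on which the risk is at least $\mathcal R^*+c(\log n)^{-2}$.*

**Proof Sketch.** A Gaussian component with variance of order $1/\log n$ can be moved from the noise into the true scores without breaking boundedness. This changes the oracle's rule but not the law of the ranking. The full proof is in Appendix C.

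## 4 Examples

Two examples show that the assumptions of Theorem 1 are needed, even when the ROC curves agree exactly.

**Sub-Gaussian scores are not enough.** Let $X_l=\sqrt2(A_l+\epsilon_l)$ for $l=1,2$, where $A_1,A_2$ are i.i.d. and bounded. Put $N_\pm=(\epsilon_1\pm\epsilon_2)/\sqrt2$. Then
$$\max(X_1,X_2)=N_++\max(\sqrt2A_1+N_-,\ \sqrt2A_2-N_-).$$
So $X_1$ and the maximum are each a sub-Gaussian variable plus independent standard Gaussian noise. Their ROC curve is $u^2$, whatever the law of $A_1$.

**Logistic noise is not enough.** With logistic noise, an item with score $s$ has distribution function $t/(t+e^s)$, where $t=e^x$. Substitute the increasing function $t(t+2)/(t+1)$ for $t$. The result is
$$\frac{t(t+2)}{t^2+(2+e^s)t+e^s}=\theta\,\frac{t}{t+r_1}+(1-\theta)\,\frac{t}{t+r_2},$$
where $0<r_1<2<r_2$ and $\theta=(2-r_1)/(r_2-r_1)$. This nonlinear change of scale maps every bounded logistic mixture to another one and preserves all ROC curves.

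## 5 Additional Related Work

**Calibration with rankings.** Su [2] and Xie et al. [1] prove that isotonic projection improves scores when the ranking is correct. Xu et al. [3] allow ranking errors, but use unbiased labels, and their bound grows with the Kendall distance from the true ranking.

**Empirical Bayes.** Our benchmark follows Robbins [7], and the posterior identity is Tweedie's formula [8]. Ignatiadis and Wager [4] and Ghosh et al. [5] exploit covariates, given cardinal measurements with known variances. Deconvolution with unknown noise variance, again from cardinal data, is studied in [9, 10]. The exchange of variance between signal and noise in Theorem 4 comes from that literature.

**Evaluation without ground truth.** Latent class methods generally need three conditionally independent sources [11, 12]. Two suffice for cardinal measurements with additive independent errors [13, 14, 15]. Here one source is ordinal and the other is unrestricted.

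**Recovering a scale.** Thurstone [16] obtained a scale from the overlap of groups by assuming that each group is normal. Transformation models [17, 18, 19] assume that groups differ only by a shift on the latent scale. Theorem 1 allows an arbitrary bounded score distribution in each group, and we know of no published result of this kind. The use of Brownian motion in value distribution theory goes back to Davis [20] and Carne [21]. Step 3 of our proof is a martingale form of Kolmogorov's weak-type inequality.

## 6 Conclusion

A ranking with Gaussian noise, together with any informative model, determines the scale of bounded true scores and the best way to combine the two sources. The price of assuming nothing about the model's errors is a polylogarithmic rate. Finding the exact exponent and an efficient implementation of Algorithm 1 remain open.

## Appendix A. Rigidity of the Latent Scale

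### A.1 Preliminaries

We use three standard facts. See [22] for background on (F1) and on normalization.

**(F1) Area.** Let $f$ be holomorphic on the bidisc of radius $4$ in $\mathbb C^2$, with $\log|f|\le K$. If $\log|f|\ge-K$ at some point of the unit bidisc, then the zero set of $f$ has area at most $CK$ in the unit bidisc. Indeed, $\log|f|$ is subharmonic with local $L^1$ norm $O(K)$, and its Laplacian measures this area by the Poincaré–Lelong formula.

**(F2) Brownian motion.** The normalization of an irreducible analytic curve in $\mathbb C^2$ is a connected, noncompact Riemann surface. It maps properly and generically injectively onto the curve. Brownian motion $\zeta$ on this surface leaves every relatively compact domain. Until then, holomorphic functions $f(\zeta)$ are martingales and $\log|f(\zeta)|$ is a submartingale.

**(F3) Green's formula.** Let $G$ be the Green function of such a domain, with logarithmic pole at the starting point $o$. For smooth $\chi$,
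$$\mathbb E\chi(\zeta_{\rm exit})-\chi(o)=\frac1{2\pi}\int G\,\Delta\chi .$$

### A.2 Problem Setting

Write $F_j,L_j$ and $\tilde F_j,\tilde L_j$ for the functions associated with $\mu_j$ and $\tilde\mu_j$. They are entire. For $\mu\in\mathcal P_M$, $z\in\mathbb C$ and $x\in\mathbb R$,
$$|L_\mu(z)|+|L_\mu'(z)|\le Ce^{M|z|},\qquad L_\mu(x)\ge ce^{-M|x|}.\tag{1}$$
Since $\Phi(x-M)\le F_\mu(x)\le\Phi(x+M)$, we have $|h(x)-x|\le2M$.

Let $W=L_1'L_0-L_1L_0'$, and define $\tilde W$ likewise. If $W$ vanishes on $[-1,1]$, then $F_1'$ is a multiple of $F_0'$, and so $\mu_1=\mu_0$. By compactness, $|W(x_1)|\ge c(M,\delta)$ for some $x_1\in[-1,1]$.

Fix $\eta\in(0,1/8)$ with $(1-4\eta)/(2+4\eta)>\alpha$. Define $R,H,\rho$ by
$$\lambda=R^{2+4\eta},\qquad H=R^\eta,\qquad\rho^2=RH .$$
Fix a real $x_0$ with $|x_0|\le(\log\lambda)^{2/3}+1$, so that $e^{C|x_0|}=R^{o(1)}$. Constants depend only on $M,\delta,\eta$. We take $R$ large, and $o(1)$ is uniform in $x_0$ and the measures.

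On $\mathbb C^2$ we use coordinates $(z,b)$, and write
$$w=z+b,\qquad a=z+w,\qquad q=ab=w^2-z^2 .$$
Define the entire functions
$$P(z,b)=e^{z^2/2}\big(F_0(z)-\tilde F_0(w)\big),\qquad Q(z,b)=e^{-q/2}\,W(z)\tilde L_0(w)^3-\tilde W(w)L_0(z)^3 .$$
For independent $A\sim\mu_0$ and $\tilde A\sim\tilde\mu_0$, we have $P=(2\pi)^{-1/2}\,\mathbb E\int_{b-\tilde A}^{-A}e^{-zt-t^2/2}dt$. Together with (1), this gives
$$\log|P|,\ \log|Q|\ \le\ C\big(1+|a|+|ab|+|b|^2\big).\tag{2}$$
In particular, for every fixed $B$,
$$|P(z,b)|\le R^{o(1)}\qquad\text{if } |z-x_0|\le1,\ |b|\le B.\tag{3}$$
Also $|P(0,2M+1)|\ge\Phi(M+1)-\Phi(M)$.

### A.3 Proof of Theorem 1

**Step 1: $Q$ is small near the starting point.** Let $b_0=h(x_0)-x_0$. Then $P(x_0,b_0)=0$, and by (1),
$$|\partial_bP(x_0,b_0)|=(2\pi)^{-1/2}e^{-x_0b_0-b_0^2/2}\,\tilde L_0(x_0+b_0)\ge R^{-o(1)}.\tag{4}$$
By (3), (4) and the implicit function theorem, $h$ extends holomorphically to a disc of radius $R^{-o(1)}\le1$ about $x_0$, on which $|h(z)-z-b_0|\le1$. Cauchy's estimates give
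$$|h^{(l)}(x_0)|\le R^{o(1)}\qquad\text{for each fixed } l\ge1.\tag{5}$$

The function $d=F_1-\tilde F_1\circ h$ is bounded by $C$ on this disc. It is therefore $R^{o(1)}$-Lipschitz on the disc of half the radius. By hypothesis $\int|d|\,F_0'\,dx\le e^{-\lambda}$, and $F_0'\ge e^{-(\log R)^2}$ near $x_0$. Hence $|d|\le e^{-\lambda/3}$ on $[x_0-4/R,\,x_0+4/R]$. The two-constants theorem on each half-disc gives $|d|\le e^{-c\lambda}$ for $|z-x_0|\le2/R$. After decreasing $c$, the same bound holds for $d'$ and $d''$ when $|z-x_0|\le1/R$.

Let $\partial=(1/F_0')\,d/dz$ and $w=h(z)$. Since $\tilde F_0'(h)h'=F_0'$,
$$\partial d=\frac{L_1(z)}{L_0(z)}-\frac{\tilde L_1(w)}{\tilde L_0(w)},\qquad \partial^2d=\frac{W(z)}{\varphi(z)L_0(z)^3}-\frac{\tilde W(w)}{\varphi(w)\tilde L_0(w)^3}.$$
On the graph of $h$ we thus have $Q=\varphi(w)\tilde L_0(w)^3\,(d''F_0'-d'F_0'')/\varphi(z)^3$. It follows that
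$$|Q|\le e^{-c\lambda}\quad\text{on}\quad\mathcal B=\{(z,h(z)-z):|z-x_0|\le1/R\}.\tag{6}$$

Let $\Sigma$ be the normalization of the irreducible component of $\{P=0\}$ that contains $\mathcal B$. Start Brownian motion on $\Sigma$ at $o=(x_0,b_0)$. For $l=1,2$, put
$$\mathcal D_l=\{|a|<lR,\ \ |b|<l\rho,\ \ |q|<l\rho^2/100\}.$$
Let $\tau$ be the first time at which the motion leaves $\mathcal D_1$ or $|Q|=1$. By (6), the motion leaves $\mathcal B$ before time $\tau$. A subscript $\tau$ denotes a value at that time.

**Step 2: $Q$ stays small along most paths.** We show that
$$\mathbb P(|Q_\tau|=1)\le C/H.\tag{7}$$
We may assume that $Q\not\equiv0$ on $\Sigma$. Let $\Omega$ be the component containing $o$ of the part of $\Sigma$ over $\mathcal D_2$. It has piecewise analytic boundary. Let $G$ be its Green function with pole at $o$.

The function $\log(3R/|z-x_0|)$ is positive and superharmonic on $\Omega$, with a pole at $o$, so it dominates $G$. Thus $G\le3\log R$ on $\partial\mathcal B$. By (2) and (6), the function $C\rho^2-\log|Q|$ is nonnegative and superharmonic on $\Omega$, and it is at least $c\lambda$ on $\partial\mathcal B$. By the maximum principle it is at least $c\lambda G/(3\log R)$ on $\Omega\setminus\mathcal B$. Therefore
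$$|Q|\ge1\quad\Longrightarrow\quad G\le g:=C\rho^2(\log R)/\lambda .$$

Let $\chi_0:\mathbb C\to[0,1]$ be smooth, equal to $1$ on the closed unit disc, and supported in the open disc of radius $2$. Put $\chi=\chi_0(a/R)\,\chi_0(b/\rho)\,\chi_0(100q/\rho^2)$. Let $\tau_g$ be the exit time from $\{G>g\}$, a domain whose Green function is $G-g$. If $|Q_\tau|=1$, then $\tau_g\le\tau$, so $\chi(\zeta_{\tau_g})=1$. Apply (F3) to $\Omega$ and to $\{G>g\}$, and subtract. Since $\chi=0$ on $\partial\Omega$,
$$\mathbb P(|Q_\tau|=1)\le\mathbb E\chi(\zeta_{\tau_g})=-\frac1{2\pi}\int_\Omega\min(G,g)\,\Delta\chi\le\frac g{2\pi}\int_\Omega|\Delta\chi| .$$

To bound the integral, split $\mathcal D_2$ into $O(\log R)$ pieces. The first is $\{|a|<r\}$ with $r=\rho$. The others are $\{r/2\le|a|<r\}$ with $r=2^l\rho<4R$ and $l\ge1$. Each piece lies in the bidisc $\{|a|<r,\ |b|<2\rho^2/r\}$. On it, in a local coordinate of $\Sigma$,
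$$|\Delta\chi|\le C\Big(\frac{|a'|^2}{R^2}+\frac{|b'|^2}{\rho^2}+\frac{|q'|^2}{\rho^4}\Big)\le C\Big(\frac{|a'|^2}{r^2}+\frac{r^2|b'|^2}{\rho^4}\Big).$$
Up to a constant, the last expression is the area element of the curve after this bidisc is rescaled to the unit bidisc. By (2), $\log|P|\le C\rho^2$ on the fourfold dilate of the bidisc. The bidisc also contains the point $(z,b)=(0,2M+1)$, where $|P|\ge c$. By (F1), each piece contributes at most $C\rho^2$. Hence
$$\mathbb P(|Q_\tau|=1)\le C\rho^4(\log R)^2/\lambda=C(\log R)^2/H^2,$$
which proves (7).

**Step 3: $q$ has order $R$.** Put $N=W(z)\tilde L_0(w)^3$. At time $\tau$ we have $|z|,|w|\le R$ and $|Q|\le1$. By (1), both $|N_\tau|$ and $e^{-\operatorname{Re}q_\tau/2}|N_\tau|$ are at most $e^{CR}$. So the negative part of $\operatorname{Re}q_\tau$ satisfies
$$(\operatorname{Re}q_\tau)^-\le2\big(CR-\log|N_\tau|\big).\tag{8}$$

By (F2) and (1), $\mathbb E\log|\tilde L_0(w_\tau)|\ge\log\tilde L_0(h(x_0))\ge-C\log R$. Let $m(r)$ be the mean of $\log|W|$ on the circle $|z-x_0|=r$. The motion leaves $\mathcal B$ at a uniform point, so $\mathbb E\log|W(z_\tau)|\ge m(1/R)$.

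Put $r_1=2|x_0|+2$. By (1), $\log|W|\le Cr_1$ on the disc of radius $2r_1$ about $x_0$. Poisson's inequality at $x_1$ then gives $m(r_1)\ge-Cr_1$. Since $m$ is convex in $\log r$, we get $m(1/R)\ge-Cr_1\log(r_1R)\ge-C(\log R)^2$.

The starting value $q(o)$ is real and $O(\log R)$, and it equals $\mathbb Eq_\tau$. With (8), this gives $\mathbb E|\operatorname{Re}q_\tau|\le CR$.

For $t\ge R$, let $\sigma$ be the minimum of $\tau$ and the first time at which $|q|=t$. Since $q^2$ is a martingale, $\mathbb E\operatorname{Re}(q_\sigma^2)=q(o)^2\ge0$. Hence
$$\mathbb E|q_\sigma|^2\le2\,\mathbb E(\operatorname{Re}q_\sigma)^2\le2t\,\mathbb E|\operatorname{Re}q_\sigma|\le2t\,\mathbb E|\operatorname{Re}q_\tau| ,$$
and therefore
$$\mathbb P(|q_\tau|\ge t)\le CR/t.\tag{9}$$
In particular, $\mathbb P(|q_\tau|=\rho^2/100)\le C/H$.

**Step 4: the branch $w\approx-z$ is unlikely.** Suppose that $|b_\tau|=\rho$. Then $|a_\tau|\le\rho/100$. We claim that $\operatorname{Re}(b_\tau^2)\le\rho^2/4$.

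If not, then $4z^2=(b-a)^2$ and $4w^2=(b+a)^2$ both have real part at least $\rho^2/5$. Moreover $|\operatorname{Re}b|>|a|$, so $\operatorname{Re}z$ and $\operatorname{Re}w$ have opposite signs. Thus $z$ and $w$ are large and lie in opposite sectors about the real axis, of a fixed half-angle less than $\pi/4$. The function $\Phi$ tends to $1$ in the right sector and to $0$ in the left one. This contradicts $F_0(z)=\tilde F_0(w)$ and proves the claim.

Put $v=b^2/\rho^2$. The martingale $\operatorname{Re}(v+v^2/2)$ starts at a nonnegative value and is at most $3/2$ until time $\tau$. There are three cases at time $\tau$.

- If $|b_\tau|=\rho$, then $v=e^{i\theta}$ with $\cos\theta\le1/4$. The martingale equals $\cos\theta+\cos^2\theta-\frac12\le-\frac3{16}$.
- If $|a_\tau|=R$, then $|b_\tau|\le H$, so $|v|\le H/R\le1/H$.
- The remaining ways of stopping have probability at most $C/H$, by (7) and (9).

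Optional stopping gives $\mathbb P(|b_\tau|=\rho)\le C/H$. Consequently
$$\mathbb P(|a_\tau|=R)\ge1-C/H.\tag{10}$$

**Step 5: $b$ stays bounded.** When $|a_\tau|=R$, we have $|b_\tau|=|q_\tau|/R$. By (9) and (10),
$$\mathbb E\log^+|b_\tau|\le\int_1^\infty\frac{C}{t^2}\,dt+\frac{C\log\rho}{H}\le C .$$
The process $\log^+|b|$ is a submartingale. By Doob's inequality, there is a constant $B>2M+1$ such that $|b|$ reaches $B$ by time $\tau$ with probability at most $\eta$. Let $\tau'$ be the minimum of $\tau$ and this hitting time. With probability at least $1-2\eta$, we have $|a_{\tau'}|=R$, and hence $|z_{\tau'}-x_0|\ge R/3$.

**Step 6: conclusion.** Consider the entire function
$$f(z,b)=\frac{P(x_0,b)-P(z,b)}{z-x_0}.$$
On $\Sigma$ it equals $P(x_0,b)/(z-x_0)$. Use (3) when $|z-x_0|\ge1$, and (3) with the maximum principle in $z$ otherwise. This gives
$$|f|\le\frac{R^{o(1)}}{1+|z-x_0|}\qquad\text{on }\Sigma\cap\{|b|\le B\}.$$
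By (F2) and Step 5,
$$\log|f(o)|\le\mathbb E\log|f_{\tau'}|\le-(1-2\eta-o(1))\log R .$$
Differentiating $P(z,h(z)-z)=0$ shows that $f(o)=-\partial_zP(o)=\partial_bP(o)\,(h'(x_0)-1)$. By (4),
$$|h'(x_0)-1|\le R^{-1+3\eta}.$$
This holds for every admissible $x_0$. The Landau–Kolmogorov inequality on unit intervals, with (5) for a large fixed $l$, gives $|h''(x)|\le R^{-1+4\eta}$ for $|x|\le(\log\lambda)^{2/3}$. By the choice of $\eta$, the stated bound follows.

If the ROC curves coincide, let $\lambda\to\infty$. Then $h(x)=x+b_0$ and $F_j(x)=\tilde F_j(x+b_0)$ for $j=0,1$. Gaussian convolution is injective, which proves the last assertion. ∎

## Appendix B. Risk of the Rescaled Estimator

### B.1 Proof of Theorem 2

We may take $n$ large. Put $\kappa=(\log n)^{-(1-\eta)/2}$ and $X_n=(\log\log n)^{3/5}$. Call a quantity *moderate* if its absolute value is at most $e^{CX_n^2}$. A moderate multiple of $e^{-c\lambda_n}$ is $o(\kappa^2)$. So is $\mathbb P(|x_i|>X_n)$.

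**Step 1: the ROC curves are close.** The variables $U_i=F_\nu(x_i)$ are independent. Their average law is uniform, and their average distribution function over cell $j$ is $F_{\nu_j}\circ F_\nu^{-1}$.

The empirical distribution function of $N$ independent variables in $[0,1]$ has expected $L^1$ distance at most $N^{-1/2}$ from its mean. Also, the total displacement of positions between $\hat\pi$ and $\tilde\pi$ is at most $2\,\mathrm{Inv}(\hat\pi,\tilde\pi)$ [23]. Since $d_W$ is the $L^1$ distance between distribution functions, the quantity $\xi=\frac1n\sum_i|u_i-U_i|$ satisfies
$$\mathbb E\xi\le2n^{-\gamma}+2n^{-1/2},\qquad\mathbb ED(\nu_1,\dots,\nu_k)\le\mathbb E\xi+\sqrt{k/n}.$$
By Markov's inequality, $\xi$ and $D(\nu_1,\dots,\nu_k)$ are at most $n^{-c}$ on an event $\mathcal E$ of probability at least $1-n^{-c}$. Off $\mathcal E$, the loss is at most $(M+1+e^{\lambda_n})^2=n^{o(1)}$, so that event contributes $o(\kappa^2)$.

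From now on we work on $\mathcal E$. Comparing the minimizer with $(M,\nu_1,\dots,\nu_k)$ gives $\hat m\le M$ and
$$\sum_jp_j\Delta_j\le(M+2)e^{-\lambda_n},\qquad\Delta_j:=\int_0^1\big|F_{\nu_j}\circ F_\nu^{-1}-F_{\hat\mu_j}\circ F_{\hat\mu}^{-1}\big|\,du.\tag{11}$$

**Step 2: the scales are close.** Let $I$ be as in Assumption 2, so that $p_I\ge\delta/(2M)$. Let $\hat\mu_I$ be the weighted average of the $\hat\mu_j$ over the cells in $I$. By (11), Theorem 1 applies to $(\nu,\nu_I,\hat\mu,\hat\mu_I)$ with $\lambda=\lambda_n/2$. Choose $\alpha\in((1-\eta)/2,\,1/2)$. Then $h=F_{\hat\mu}^{-1}\circ F_\nu$ satisfies $|h'-1|+|h''|\le\kappa$ on $[-X_n,X_n]$.

Both $F_\nu$ and $F_{\hat\mu}$ have mean zero, so $\int(h(x)-x)\,dF_\nu=0$. Since $|h(x)-x|\le2M$ everywhere, it follows that $|h(x)-x|\le C\kappa(1+|x|)$ on $[-X_n,X_n]$.

**Step 3: the posterior means are close.** For $\mu\in\mathcal P_M$, the derivatives of $F_\mu$ of each fixed order are bounded, and $1/F_\mu'$ is moderate on $[-CX_n,CX_n]$. Hence the first three derivatives of $h$ are moderate on $[-X_n,X_n]$.

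On that interval, $d_j=F_{\nu_j}-F_{\hat\mu_j}\circ h$ has a moderate third derivative, and its $L^1$ norm is a moderate multiple of $\Delta_j$. By interpolation, $d_j'$ and $d_j''$ are moderate multiples of $\Delta_j^{1/4}$.

Now compare the logarithmic derivatives of $F_{\nu_j}'$ and $(F_{\hat\mu_j}\circ h)'$, using Tweedie's formula $F_\mu''(x)/F_\mu'(x)=T_\mu(x)-x$. Up to a moderate multiple of $\Delta_j^{1/4}$,
$$T_{\hat\mu_j}(h(x))=T_{\nu_j}(x)+A_0(x)+A_1(x)\,T_{\nu_j}(x),$$
where $A_0=h-x/h'-h''/h'^2$ and $A_1=1/h'-1$. These two functions do not depend on $j$. They are at most $C\kappa(1+|x|)$ in absolute value, and their derivatives are moderate.

If $|x_i|\le X_n$, then $U_i\in[\theta,1-\theta]$ for some $\theta$ with $1/\theta$ moderate. The function $T_{\hat\mu_j}\circ F_{\hat\mu}^{-1}$ is bounded and has a moderate derivative on $[\theta/2,1-\theta/2]$. So replacing $u_i$ by $U_i$ changes $\hat s_i$ by a moderate multiple of $|u_i-U_i|$.

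Let $t_i=T_{\nu_{c(i)}}(x_i)$ be the oracle's estimate. We have shown that
$$\hat s_i=t_i+e_i+r_i,\qquad e_i=\mathbf 1\{|x_i|\le X_n\}\big(A_0(x_i)+A_1(x_i)t_i\big),$$
where $e_i$ and $r_i$ are bounded. By (11) and Jensen's inequality, $\mathbb E\big[\mathbf 1_{\mathcal E}\frac1n\sum_i|r_i|\big]=o(\kappa^2)$.

**Step 4: expanding the loss.** The term $\frac1n\sum_i(t_i-s_i)^2$ has mean $\mathcal R^*$. The term $\frac1n\sum_ie_i^2$ contributes at most $C\kappa^2$. For the cross term, define for $l=0,1$
$$S_l(x)=\frac1n\sum_i\mathbf 1\{x_i\le x\}\,t_i^{\,l}\,(t_i-s_i).$$
Because $T_{\nu_j}$ is the posterior mean in cell $j$, we have $\mathbb ES_l(x)=0$. The summands are independent and bounded, so $\mathbb E|S_l(x)|\le Cn^{-1/2}$. Finally,
$$\frac1n\sum_ie_i(t_i-s_i)=\sum_{l=0}^1\int_{-X_n}^{X_n}A_l\,dS_l .$$
After integration by parts, its expected absolute value on $\mathcal E$ is a moderate multiple of $n^{-1/2}$. The risk is therefore at most $\mathcal R^*+C\kappa^2$. ∎

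### B.2 Proof of Corollary 3

(a) Let $\mathbf g$ be ordered as $\hat\pi$. Clipping it to $[-M,M]$ can only reduce its loss. Put $t_i^\circ=T_\nu(x_i)$. Then
$$\|\mathbf g-\mathbf s\|^2\ge\|\mathbf t^\circ-\mathbf s\|^2+2\langle\mathbf g,\mathbf t^\circ-\mathbf s\rangle-2\langle\mathbf t^\circ,\mathbf t^\circ-\mathbf s\rangle ,$$
and the last term has mean zero.

By Abel summation, $|\langle\mathbf g,\mathbf t^\circ-\mathbf s\rangle|$ is at most $3M$ times the largest absolute partial sum of $\mathbf t^\circ-\mathbf s$ in the order $\hat\pi$. Initial segments of $\hat\pi$ and $\tilde\pi$ of equal length differ in at most $2\sqrt{\mathrm{Inv}}$ items. The process $\sum_i\mathbf 1\{x_i\le x\}(t_i^\circ-s_i)$ is centered, and its expected supremum norm is $O(\sqrt n)$ by the maximal inequality for half-lines. So the risk of $\mathbf g$ is at least that of $\mathbf t^\circ$ minus $o(1)$.

Replacing $T_\nu$ by $T_{\nu_I}$ on $I$ gives a rule available to the oracle. It lowers the risk by $p_I\int(T_{\nu_I}-T_\nu)^2\,dF_{\nu_I}$. The integral is continuous in $(\nu_I,\nu)$ and vanishes only when $\nu_I=\nu$. By compactness, the gain is bounded below in terms of $M$ and $\delta$.

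(b) In a cell with variance $v_j$, the best linear rule has risk $v_j/(1+v_j)$. Apply Jensen's inequality.

(c) Choose $y_0$ with $\mathbb P(Y\le y_0)>0$ such that the law of $S$ given $Y\le y_0$ differs from the law of $S$. The set $\{i:y_i\le y_0\}$ is a union of cells, apart from part of one cell. Condition on the pairs $(s_i,y_i)$, and center $\mathbf s$, which shifts it by $o_P(1)$. With probability $1-n^{-c}$, Assumptions 1–3 hold conditionally with fixed constants, so Theorem 2 applies. The loss is always $n^{o(1)}$, so the remaining event is negligible.

Let $f(x,y)$ be smooth and compactly supported. Replacing each $y_i$ by the smallest value in its cell changes the risk of $f$ by $O(n^{-1/2})$, because $f$ has uniformly bounded variation in $y$. Hence $\limsup_n\mathbb E\mathcal R^*\le\mathbb E(f(S+\epsilon,Y)-S)^2$. Such $f$ are dense in $L^2$, which proves the claim. ∎

## Appendix C. Proof of Theorem 4

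Let $y_i=1$ on one half of the items and $y_i=-1$ on the other, and let these halves be the cells. Put $\theta=1/(8\log n)$. Consider two scenarios.

- Scenario 0: $s_i=y_i/\sqrt{1+\theta}$.
- Scenario 1: $s_i=y_i+Z_i-\bar Z$, where the $Z_i$ are i.i.d. $N(0,\theta)$ and $\bar Z$ is their mean.

In both scenarios, $\tilde\pi$ is the ranking of a vector $\mathbf V\sim N(\mathbf y,(1+\theta)I_n)$. In Scenario 0, $\mathbf V=\sqrt{1+\theta}\,\mathbf x$. In Scenario 1, $\mathbf V=\mathbf y+\mathbf Z+\boldsymbol\epsilon$.

Scenario 0 satisfies Assumptions 1–2. Scenario 1 satisfies them with probability $1-O(1/n)$, since then $\max_i|Z_i|\le1$ and the first cell has mean score at least $1/2$.

Clip the estimator $\hat{\mathbf s}$ to $[-M,M]$, and let $\Gamma$ be its worst-case excess risk. In Scenario 0, $\mathcal R^*=0$. Hence $\Gamma\ge\frac1n\mathbb E\|\hat{\mathbf s}-\mathbf f_0\|^2$, where $\mathbf f_0=\mathbf y/\sqrt{1+\theta}$.

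In Scenario 1, the posterior mean of $\mathbf y+\mathbf Z$ given $\mathbf V$ is $\mathbf f_1=\mathbf y+\frac{\theta}{1+\theta}(\mathbf V-\mathbf y)$. The average risk is therefore
$$\frac\theta{1+\theta}+\frac1n\mathbb E\|\hat{\mathbf s}-\mathbf f_1\|^2+O(n^{-1/2}).$$
The argument for Corollary 3(b) gives $\mathbb E\mathcal R^*\le\theta/(1+\theta)$. The exceptional event contributes $O(n^{-1/2})$ by Cauchy–Schwarz. Thus $\Gamma\ge\frac1n\mathbb E\|\hat{\mathbf s}-\mathbf f_1\|^2-O(n^{-1/2})$.

The pair $(\hat{\mathbf s},\mathbf V)$ has the same law in both scenarios. Adding the two bounds gives
$$2\Gamma\ge\frac1{2n}\mathbb E\|\mathbf f_0-\mathbf f_1\|^2-O(n^{-1/2})\ge\frac{\theta^2}{2(1+\theta)}-O(n^{-1/2}).\qquad∎$$

## Appendix D. Aggregation by Win Rates

Suppose that annotator $u$ prefers $i$ to $j$ with probability $F(g_u(x_i)-g_u(x_j))$. Here $F$ is the logistic or normal distribution function, and the unknown distortions satisfy $1/C\le g_u'\le C$. Linear $g_u$ give the heterogeneous Thurstone model. Compare each item with $\lceil n^\beta\rceil$ uniformly drawn opponents, using uniformly drawn annotators, and rank the items by win rate. We verify Assumption 3.

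Given $\mathbf x$, the win rate of item $i$ has mean $\omega(x_i)$, where $\omega(x)$ is the average of $F(g_u(x)-g_u(x_j))$ over $u$ and $j$. By Hoeffding's inequality, with probability $1-O(1/n)$ all win rates are within $n^{-\beta/3}$ of their means, and at least half of the $x_j$ lie in $[-M-1,M+1]$.

On this event, $\omega'(x)\ge ce^{-Cx^2}\ge n^{-\beta/6}$ for $|x|\le c'\sqrt{\log n}$. A pair can then be inverted only if one of its scores lies outside this range, or if the two scores are within $2n^{-\beta/6}$ of each other. For each pair, both events have polynomially small probability. Assumption 3 follows. ∎
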